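# The Generalized Hosmer–Lemeshow Test Without the Rank Condition: Validity for Quantile Groups and Worst-Case Size for Fixed Groups

Claude

*Autonomous unpublished manuscript*

## Summary

The generalized Hosmer–Lemeshow (GHL) statistic of Surjanovic, Lockhart and Loughin (2020) uses the pseudoinverse of an estimated covariance matrix. Its chi-squared limit was derived under the unverified condition that the rank of this matrix converges to the rank of its limit. We study how far the condition can be removed, for generalized linear models with an analytic inverse link, known dispersion, bounded i.i.d. covariates of fixed dimension, and linear predictors with uniformly bounded densities. With $G$ groups formed from ordinary or variance-weighted sample quantiles, it can be removed entirely. The limit is $\chi^2_{G-1}$ or $\chi^2_G$, however degenerate the limiting covariance is, and the estimated rank selects the correct one. With fixed endpoints, the condition cannot be removed. In logistic and Poisson log-linear regression with an intercept, the worst-case asymptotic size of the 5% test with ten groups lies between 0.407 and 0.532. Maximized over $G$, the worst-case size is at least $1-1/e$ at every nominal level, and it tends to $1-1/e$ as the level tends to zero. With data-dependent endpoints that are merely consistent, the size can tend to one.

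*Key Words:* generalized inverse, generalized linear model, goodness-of-fit test, Hosmer–Lemeshow test, singular covariance matrix

## 1 Introduction

A common way to check a generalized linear model (GLM) is to group the observations by fitted value and compare observed with expected totals. Hosmer and Lemeshow (1980) proposed this for logistic regression. Surjanovic, Lockhart and Loughin (2020), hereafter SLL, extended it to a broad family of GLMs. They standardize the vector of group residuals by the pseudoinverse of a matrix $\Sigma_n$, and they refer the result to a chi-squared distribution with $\operatorname{rank}\Sigma_n$ degrees of freedom.

SLL give sufficient conditions for all the hypotheses of their theorem but one. The exception is their condition (D)(ii), which asks that $\operatorname{rank}\Sigma_n$ converge to the rank of the limit $\Sigma$. They leave it as an assumption, cite simulations as evidence that it causes little trouble, and propose trimming small eigenvalues as a safeguard. The condition involves the unknown coefficients and the unknown covariate distribution, so a user cannot readily check it.

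We show that (D)(ii) can fail in simple models, including one that meets all of SLL's sufficient conditions. The consequences depend on how the interval endpoints are chosen, although SLL's theorem treats fixed and consistent random endpoints alike. Under the regularity conditions listed in the Summary, a test with quantile endpoints always has the correct asymptotic size. A test with fixed endpoints can be badly oversized, but only up to a ceiling that we locate. For general consistent endpoints there is no ceiling below one.

Section 2 defines the statistic and reviews earlier work. Section 3 describes the results, and Section 4 gives examples. Section 5 discusses practical consequences and open questions. The conditions and theorems are stated formally in the Appendix and proved in the Supporting Information.

## 2 Background and Notation

The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. copies of $(X,Y)$, with $X\in\mathbb R^d$. Under the null hypothesis, $Y$ given $X$ has density $\exp\{y\theta-b(\theta)\}$ with respect to a fixed measure, with mean $m(\eta)$ and variance $\sigma^2(\eta)$, where $\eta=\beta_0^\top X$. Write $\beta_n$ for the maximum likelihood estimate, and put

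$$t(u)=\frac{m'(u)}{\sigma^2(u)},\qquad \eta_i=\beta_0^\top X_i,\qquad \hat\eta_i=\beta_n^\top X_i,\qquad \epsilon_i=Y_i-m(\eta_i).$$

The function $t$ is constant for a canonical link. A model *has an intercept* if some linear combination of the covariates equals one.

Fix $G\ge2$ and endpoints $-\infty=k_{n,0}<k_{n,1}<\dots<k_{n,G}=\infty$. Let $G_n^*$ be the $G\times n$ matrix with entries $1(k_{n,g-1}<\hat\eta_i\le k_{n,g})$, and let $V_n=\operatorname{diag}\{\sigma^2(\hat\eta_i)\}$. Let $H_n$ be the orthogonal projection onto the columns of the matrix with rows $\sigma(\hat\eta_i)t(\hat\eta_i)X_i^\top$. Define

$$S_n^1=n^{-1/2}G_n^*\{Y_i-m(\hat\eta_i)\}_{i\le n},\qquad \Sigma_n=n^{-1}G_n^*V_n^{1/2}(I_n-H_n)V_n^{1/2}G_n^{*\top}.$$

The GHL statistic and its degrees of freedom are

$$X^2_{\rm GHL}=S_n^{1\top}\Sigma_n^+S_n^1,\qquad \nu_n=\operatorname{rank}\Sigma_n .$$

The test rejects when $X^2_{\rm GHL}>\chi^2_{\nu_n,\alpha}$, the upper $\alpha$ quantile of $\chi^2_{\nu_n}$. It does not reject when $\nu_n=0$.

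Suppose that $k_{n,g}\to k_g$, and let $g(X)$ be the index of the cell $(k_{g-1},k_g]$ containing $\eta$. The limit of $\Sigma_n$ found by SLL is then given by

$$c^\top\Sigma c=\min_{\gamma\in\mathbb R^d}\mathrm E\left[\sigma^2(\eta)\{c_{g(X)}-t(\eta)\gamma^\top X\}^2\right],\qquad c\in\mathbb R^G. \tag{1}$$

Building on Stute and Zhu (2002), they prove that $X^2_{\rm GHL}\to\chi^2_{\operatorname{rank}\Sigma}$ in distribution under regularity conditions and (D)(ii). The statistic extends that of Tsiatis (1980). Surjanovic and Loughin (2021) study it by simulation in logistic regression. We know of no result on its behaviour when (D)(ii) fails.

The rank condition comes from the theory of generalized Wald tests of Andrews (1987), and the trimming remedy from Lütkepohl and Burda (1997). Without such a condition, Wald statistics behave irregularly. Dufour, Renault and Zinde-Walsh (2013) show that, for polynomial restrictions, they can have nonpivotal limits or diverge under the null hypothesis; see also Drton and Xiao (2016).

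Our proofs borrow several ideas. Like Dufour et al., we work with the lowest-order terms of minors. We also use the principle that a direction computed from an estimate can be treated as fixed when the residuals are independent of that estimate (Milliken and Graybill, 1970; Kleibergen, 2005). One step uses the random sampling argument of Clarkson and Shor (1989). The upper bound involving $1-1/e$ uses the inequality conjectured by Feige (2006) and proved by Fu et al. (2026) and Nie and Wei (2026). The difficulty specific to the GHL test is that a degenerate direction may be carried by a few observations near an endpoint, and those observations are selected using the responses.

## 3 The GHL Test Without the Rank Condition

Conditions (M1)–(M3) of the Appendix apply throughout. They require an analytic inverse link, bounded covariates, a regular estimator, and uniformly bounded densities for $\beta^\top X$ when $\beta$ is near $\beta_0$. They place no restriction on $\Sigma$.

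### 3.1 Quantile Endpoints

Suppose that the endpoints are weighted sample quantiles of the $\hat\eta_i$. This covers both deciles of risk and SLL's variance-balanced groups. Theorem 1 states that

$$P(\nu_n=\nu)\to1,\qquad X^2_{\rm GHL}\xrightarrow{d}\chi^2_\nu,\qquad \nu\in\{G-1,G\}.$$

For all the models that SLL tabulate, $\nu$ is given in Table 1. It depends on the covariates at most through the presence of an intercept.

**Table 1.** Limiting degrees of freedom with quantile endpoints. Dispersion parameters are known.

| Distribution and link | $\nu$ |
|---|---|
| Normal (identity), Bernoulli (logit), Poisson (log), with an intercept | $G-1$ |
| The same models without an intercept | $G$ |
| Poisson (square root), with $\eta$ bounded away from zero | $G-1$ |
| Bernoulli (probit, cauchit, cloglog) | $G$ |
| Gamma, inverse Gaussian, negative binomial (log) | $G$ |

Thus (D)(ii) holds exactly when $\operatorname{rank}\Sigma=\nu$. When it fails, $\chi^2_{\operatorname{rank}\Sigma}$ is the wrong limit, but the test that SLL implement remains asymptotically exact.

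### 3.2 Fixed Endpoints

Say that an observation *crosses* $k_g$ if $\eta_i$ and $\hat\eta_i$ fall on opposite sides of the $g$th endpoint. If the indicator of $\eta\le k_g$ is a linear combination of the covariates in a canonical model, one degree of freedom rests entirely on the crossing observations. With quantile endpoints, sampling fluctuations force the number of crossings to be of order at least $\sqrt n$. With fixed endpoints it can stay bounded, and then no central limit theorem applies.

Theorem 2 shows that fixed endpoints are safe when the support of $X$ is connected, and it bounds the size in general. For logistic or Poisson log-linear regression with an intercept, let $\mathrm{Size}_G(\alpha)$ be the worst-case asymptotic size. The bounds give

$$0.407\le \mathrm{Size}_{10}(0.05)\le0.532,\qquad \mathrm{Size}_G(\alpha)\sim\frac{G-1}{2\log(1/\alpha)}\quad(\alpha\to0,\ G\text{ fixed}), \tag{2}$$

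$$\sup_G\mathrm{Size}_G(\alpha)\ge1-e^{-1}\ \text{ for every }\alpha\in(0,1),\qquad \lim_{\alpha\to0}\sup_G\mathrm{Size}_G(\alpha)=1-e^{-1}. \tag{3}$$

### 3.3 Other Consistent Endpoints

SLL's theorem allows any consistent random endpoints. Theorem 3 shows that, without (D)(ii), such endpoints can make $X^2_{\rm GHL}$ diverge under the null hypothesis.

## 4 Examples

**Example 1.** Take gamma regression with log link, $X=(1,\log W,W)^\top$, $W$ uniform on $[1,2]$, and $\beta_0=(0,1,0)^\top$. The mean is proportional to $W$. This model satisfies SLL's sufficient conditions (i) and (ii), as well as (M1)–(M3). Since $t(\eta)W$ is constant, (1) gives $\operatorname{rank}\Sigma\le G-1$. With quantile endpoints, Theorem 1 gives the limit $\chi^2_G$. Hence SLL's sufficient conditions do not imply (D)(ii).

**Example 2.** Take logistic regression with $\eta=-1+U+J$ and $X=(1,U,J)^\top$. Here $U$ is uniform on $[0,1]$ and $J$ is an independent Bernoulli$(1/2)$ variable. Use deciles of risk. Then $J$ indicates the five upper population cells, so $\operatorname{rank}\Sigma\le8$. The limit is nevertheless $\chi^2_9$.

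**Example 3.** This design attains the lower bounds in Section 3.2. Fix $\tau>0$ and a large integer $M$, and put $\kappa=\tau G/(3M^3)$. Let $J$, $U$ and $V$ be independent, where $J$ is uniform on $\{1,\dots,G\}$, $V$ is uniform on the $2M$ signed coordinate vectors of $\mathbb R^M$, and $U$ has density

$$6\kappa u(1-u)+30(1-\kappa)u^2(1-u)^2,\qquad 0<u<1 .$$

With $W=J-1+U$, set

$$X=\big(1(J=1),\dots,1(J=G),W,V^\top\big)^\top,\qquad \eta=-\log M+\frac WM,\qquad k_g=-\log M+\frac gM .$$

The response follows a logistic or Poisson log-linear model. So the model contains a measurement, indicators of its bands, and $M$ irrelevant covariates. Every group has about $n/G$ members, so a rule requiring five expected events per group gives no warning.

Example 3 satisfies SLL's general conditions (A)–(C) and (D)(i). It does not satisfy their sufficient condition that $\beta^\top X$ have interval support for all $\beta$ near $\beta_0$.

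## 5 Discussion

Under (M1)–(M3), a user of quantile groups need neither check the rank condition nor trim eigenvalues to obtain the correct asymptotic size. With fixed risk categories, care is needed when the covariates nearly reproduce the categories.

Our results have limits. We assume bounded densities, whereas SLL assume only absolute continuity. Random sampling of the covariates is used to produce many crossings, so fixed balanced designs are not covered. The limits are pointwise in the model, and $\nu_n$ is the rank in exact arithmetic. Finally, we do not determine $\mathrm{Size}_G(\alpha)$ exactly for given $G$ and $\alpha$. In particular, we do not know whether $\sup_G\mathrm{Size}_G(0.05)$ equals $1-1/e$.

## Appendix

The null hypothesis is assumed throughout, and $d$ and $G$ do not change with $n$.

**Condition (M1).** The support of $X$ is compact. On an open set containing the support of $\eta$, the function $m$ is real analytic and takes values in $b'(\operatorname{int}\Theta)$, where $\Theta$ is the natural parameter space.

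It follows that $\sigma^2$ is positive and analytic there, and that each conditional moment of $Y$ is bounded.

**Condition (M2).** The matrix $I_1=\mathrm E\{\sigma^2(\eta)t(\eta)^2XX^\top\}$ is positive definite. The estimator $\beta_n$ is $\sqrt n$-consistent and, with probability tending to one, solves the likelihood equations.

For the existence of such a root, see Fahrmeir and Kaufmann (1985).

**Condition (M3).** For $\beta$ in a neighbourhood of $\beta_0$, the variables $\beta^\top X$ have densities bounded by a common constant.

**Condition (Q).** There are $0<p_1<\dots<p_{G-1}<1$ and a function $w$, positive and twice continuously differentiable near the support of $\eta$, such that

$$\sum_iw(\hat\eta_i)1(\hat\eta_i\le k_{n,g})=p_g\sum_iw(\hat\eta_i)+o_P(\sqrt n),\qquad 1\le g<G.$$

In this case $k_g$ denotes any solution of $\mathrm E\{w(\eta)1(\eta\le k_g)\}=p_g\mathrm Ew(\eta)$.

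The usual choices are $w=1$ and $w=\sigma^2$. The remainder absorbs rounding and ties, since the proof of Lemma 3 shows that at most $O_P(n^{3/8})$ of the $\hat\eta_i$ share a value.

**Condition (F).** The endpoints $k_{n,g}=k_g$ are fixed, and each cell $\{k_{g-1}<\eta\le k_g\}$ has positive probability.

**Theorem 1.** *Assume (M1)–(M3) and (Q). Let $\nu=G-1$ if, for every $\beta$ near $\beta_0$, some $\gamma$ satisfies $t(\beta^\top X)\gamma^\top X=1$ almost surely. Otherwise let $\nu=G$. Then $P(\nu_n=\nu)\to1$ and $X^2_{\rm GHL}\xrightarrow{d}\chi^2_\nu$. For the models in Table 1, $\nu$ is as listed.*

For the next result, define

$$s(\tau)=e^{-\tau}\sum_{j\ge0}\frac{(\tau/2)^{2j}}{(j!)^2},\qquad \Delta(\alpha)=\sup_{\nu\ge1}\frac{2\nu}{(\chi^2_{\nu,\alpha}-\nu-1)_+^2}\in(0,\infty].$$

**Theorem 2.** *Assume (M1)–(M3) and (F).*

*(a) Suppose that, for each $g<G$, either the supports of $X$ within cells $g$ and $g+1$ intersect, or $P(|\eta-k_g|\le u)=o(u^2)$ as $u\downarrow0$. Then $P(\text{reject})=\alpha P(\nu_n\ge1)+o(1)$. The hypothesis holds whenever the support of $X$ is connected.*

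*(b) Let $\bar G=G-1$ for a canonical link with an intercept, and $\bar G=G$ otherwise. Then*

$$\limsup_nP(\text{reject})\le\min\Big\{\max_{1\le\nu\le\bar G}\frac{\nu}{\chi^2_{\nu,\alpha}},\ 1-e^{-1}+\Delta(\alpha)\Big\},$$

*and $\Delta(\alpha)\to0$ as $\alpha\to0$.*

*(c) Consider either logistic or Poisson log-linear regression with an intercept. Let $\mathrm{Size}_G(\alpha)$ be the supremum of $\limsup_nP(\text{reject})$ over all $d$, covariate laws, $\beta_0$ and endpoints satisfying the conditions. Then*

$$\mathrm{Size}_G(\alpha)\ge1-s\big(1/\chi^2_{G-1,\alpha}\big)^{G-1}.$$

*The same bound holds with $\liminf$ in place of $\limsup$. Consequently (2) and (3) hold.*

**Theorem 3.** *For every $G\ge2$ there are a logistic model satisfying (M1)–(M3), fixed $k_g$ defining cells of positive probability, and statistics $k_{n,g}\xrightarrow{p}k_g$ for which $X^2_{\rm GHL}\xrightarrow{p}\infty$.*

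## Supporting Information: Proofs of the Theorems

### S.1 Further Notation

We abbreviate "with probability tending to one" to w.h.p., and we discard events whose probability tends to zero. Let $\mathcal B$ be a small open ball about $\beta_0$. We choose it so that (M3) holds on $\mathcal B$, the analyticity in (M1) holds at $\beta^\top x$ for all $\beta$ in its closure and all $x$ in the support, and the coordinates of $t(\beta^\top X)X$ are linearly independent for $\beta\in\mathcal B$. Put $\hat h=\sqrt n(\beta_n-\beta_0)$.

For $\phi\in\mathbb R^n$, define

$$R_n(\phi)=n^{-1/2}\sum_i\phi_i\{Y_i-m(\hat\eta_i)\},\qquad \|\phi\|_n^2=n^{-1}\sum_i\sigma^2(\hat\eta_i)\phi_i^2 .$$

Let $K_n$ be the $d$-dimensional space of vectors $\{t(\hat\eta_i)\gamma^\top X_i\}_{i\le n}$. Let $L_n$ be spanned by $K_n$ and the group indicators. The likelihood equations say that $R_n$ vanishes on $K_n$. Also, $c^\top S_n^1=R_n(G_n^{*\top}c)$, and $c^\top\Sigma_nc$ is the squared $\|\cdot\|_n$-distance from $G_n^{*\top}c$ to $K_n$. Hence $S_n^1$ lies in the range of $\Sigma_n$, and

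$$X^2_{\rm GHL}=\sup_{\phi\in L_n\setminus\{0\}}\frac{R_n(\phi)^2}{\|\phi\|_n^2},\qquad \nu_n=\dim L_n-d. \tag{4}$$

Let $\mathcal Z$ be the compact support of $Z=(X,g(X))$. On $C(\mathcal Z)$ use the inner product $\langle f,f'\rangle=\mathrm E\{\sigma^2(\eta)f(Z)f'(Z)\}$, which is positive definite. We identify $f$ with the vector $\{f(Z_i)\}_{i\le n}$ when applying $R_n$ or $\|\cdot\|_n$. For $a=(c,\gamma)\in\mathbb R^{G+d}$, put

$$f_{a,\beta}(x,g)=c_g+t(\beta^\top x)\gamma^\top x,\qquad \mathcal F_\beta=\{f_{a,\beta}:a\in\mathbb R^{G+d}\},\qquad K=\{f_{(0,\gamma),\beta_0}:\gamma\in\mathbb R^d\}.$$

Crossings are recorded by $D_g(i)=1(\hat\eta_i\le k_{n,g})-1(\eta_i\le k_g)$. The elements of $L_n$ are exactly the vectors

$$f_{a,\beta_n}+\sum_{g<G}(c_g-c_{g+1})D_g. \tag{5}$$

Finally, let $F$ be the distribution function of $\eta$, and let

$$\mathcal N_g=\{i:|F(\eta_i)-F(k_g)|\le n^{-1/3}\},\qquad \mathcal N=\bigcup_{g<G}\mathcal N_g .$$

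For large $n$ the sets $\mathcal N_g$ are disjoint, and each contains a given $i$ with probability $2n^{-1/3}$.

### S.2 A Representation of the Statistic

In this subsection we assume (M1)–(M3) and either (Q) or (F). We use three lemmas, which are proved in S.6. The first gives a stable basis of $\mathcal F_\beta$ even when its dimension drops at $\beta_0$.

**Lemma 1.** *There are points $z_1,\dots,z_r\in\mathcal Z$, a nonzero polynomial $A$ on $\mathbb R^d$, a finite-dimensional space $\mathcal E$ with $K\subset\mathcal E\subset C(\mathcal Z)$, and continuous maps $h\mapsto\psi_l^h\in\mathcal E$ on $\{A\ne0\}$ with $\psi_l^h(z_j)=1(l=j)$, such that the following holds.*

*Uniformly for $h$ in compact subsets of $\{A\neq0\}$, for large $n$, every $f\in\mathcal F_{\beta_0+h/\sqrt n}$ equals $\sum_lf(z_l)\psi_{n,l}^h$, where*

$$\psi^h_{n,l}=\psi^h_l+e+e',\qquad e\in\mathcal E,\quad\|e\|_\infty=O(n^{-1/2}),\quad\|e'\|_\infty=O(n^{-1}).$$

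*Moreover, for almost every $\beta\in\mathcal B$, the elements of $\mathcal F_\beta$ are determined by their values at $z_1,\dots,z_r$.*

The second lemma replaces $\hat h$ by a vector that is independent of the responses near the endpoints.

**Lemma 2.** *On an extended probability space there are $h^*\sim N(0,I_1^{-1})$ and a standard normal vector $\xi$ in $\mathcal E\cap K^\perp$ with the following properties. The vectors $h^*$ and $\xi$ and the $\sigma$-field $\mathcal G=\sigma(X_1,\dots,X_n;\,Y_i,\,i\in\mathcal N)$ are mutually independent, and*

$$\hat h=h^*+O_P(n^{-1/7}),\qquad R_n(f)=\langle f,\xi\rangle+O_P(n^{-1/7})\quad(f\in\mathcal E).$$

Put $\beta^*=\beta_0+h^*/\sqrt n$, $\eta_i^*=\beta^{*\top}X_i$, and $\mathcal A=\sigma(X_1,\dots,X_n,h^*)$. Under (F), let $k_g^*=k_g$. Under (Q), let $k_g^*$ be the least $k$ with $\Omega(k)\ge p_g\Omega(\infty)$, where $\Omega(k)=\sum_iw(\eta_i^*)1(\eta_i^*\le k)$. Define

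$$D_g^*(i)=1(i\in\mathcal N_g)\{1(\eta_i^*\le k_g^*)-1(\eta_i\le k_g)\},\qquad N_g=\sum_i|D^*_g(i)|.$$

The third lemma says that the replacement changes few crossings in relative terms, even when $N_g$ is bounded.

**Lemma 3.** *There are $\mathcal A$-measurable sets $\mathcal U_g\subset\mathcal N_g$ and constants $\delta_n\to0$ such that, w.h.p., $D_g=D_g^*$ outside $\mathcal U_g$ and $|\mathcal U_g|\le\delta_nN_g$. Under (Q), $N_g\xrightarrow{p}\infty$.*

Now define

$$\lambda_g^2=n^{-1}\sum_iD_g^*(i)^2\sigma^2(\eta_i),\qquad T_g=\frac{1}{\sqrt n\,\lambda_g}\sum_iD_g^*(i)\epsilon_i,$$

with $T_g=0$ if $N_g=0$. Note that $\lambda_g^2\asymp N_g/n=o_P(1)$. Let $\Xi=(\xi,T_1,\dots,T_{G-1})$, a vector in $\mathcal E\oplus\mathbb R^{G-1}$.

Let $B(\beta)$ be the matrix of the linear map

$$a\mapsto\big(f_{a,\beta}(z_1),\dots,f_{a,\beta}(z_r),\,c_1-c_2,\dots,c_{G-1}-c_G\big).$$

Put $\Lambda=\operatorname{diag}(1,\dots,1,\lambda_1,\dots,\lambda_{G-1})$ and $\Psi(y,y')=(\sum_ly_l\psi_l^{h^*},y')$. Let $L^*$ be the range of $\Psi\Lambda B(\beta^*)$, and let $\Pi$ be the orthogonal projection onto $L^*\cap K^\perp$.

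The projection $\Pi$ is $\mathcal A$-measurable, and it vanishes on the coordinate $T_g$ if $N_g=0$. By Lemma 2, the variables $\xi,T_1,\dots,T_{G-1}$ are independent given $\mathcal A$. Each $T_g$ with $N_g>0$ has conditional mean zero and variance one.

**Proposition.** *W.h.p., $\nu_n=\operatorname{rank}\Pi=\operatorname{rank}\{\Lambda B(\beta^*)\}-d$. Moreover,*

$$X^2_{\rm GHL}=\|\Pi\Xi\|^2+o_P(1).$$

**Proof.** The law of $h^*$ does not depend on $n$, and $A(h^*)\ne0$ almost surely. So Lemma 1 applies at both $\hat h$ and $h^*$. Also, $\Psi$ is injective, and both $\Psi$ and its inverse on its range have norm $O_P(1)$.

*Step 1: the crossing vectors.* If $N_g=0$, then $D_g=0$ w.h.p. Otherwise Lemma 3 gives $\|D_g\|_n/\lambda_g=1+o_P(1)$. Since $\max_i|m(\hat\eta_i)-m(\eta_i)|=O_P(n^{-1/2})$,

$$R_n(D_g)=\lambda_gT_g+n^{-1/2}\sum_{i\in\mathcal U_g}\{D_g(i)-D_g^*(i)\}\epsilon_i+O_P(N_g/n).$$

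On $\mathcal U_g$, the difference $D_g-D_g^*$ is a difference of indicators of two half-spaces, evaluated at $X_i$. Given $\mathcal A$, the $\epsilon_i$ with $i\in\mathcal U_g$ are independent and centred, with bounded variances. Symmetrization and the entropy bound for Vapnik–Chervonenkis classes (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6) give

$$\mathrm E\Big\{\sup_H\Big|\sum_{i\in\mathcal U_g}1_H(X_i)\epsilon_i\Big|\ \Big|\ \mathcal A\Big\}\le C|\mathcal U_g|^{1/2},$$

where $H$ ranges over half-spaces. Therefore $R_n(D_g/\lambda_g)=T_g+o_P(1)$.

*Step 2: an approximate isometry.* By Lemmas 1 and 2,

$$R_n(\psi^{\hat h}_{n,l})=\langle\psi_l^{h^*},\xi\rangle+o_P(1).$$

Here the term $e$ is handled by Lemma 2, because $\mathcal E$ is finite-dimensional. The term $e'$ contributes $O_P(n^{-1/2})$.

By the law of large numbers on $\mathcal E$, the empirical Gram matrix of the $\psi^{\hat h}_{n,l}$ differs by $o_P(1)$ from the Gram matrix of the $\psi_l^{h^*}$. The $D_g$ have disjoint supports. The empirical inner product of $\psi^{\hat h}_{n,l}$ with $D_g/\lambda_g$ is $O_P(\sqrt{N_g/n})=o_P(1)$.

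By (5), the elements of $L_n$ are the vectors

$$\phi=\sum_ly_l\psi^{\hat h}_{n,l}+\sum_{g:N_g>0}y'_gD_g/\lambda_g,\qquad (y,y')=\Lambda B(\beta_n)a .$$

Write $v=\Psi(y,y')$. We have shown that, uniformly in $a$,

$$\|\phi\|_n=\{1+o_P(1)\}\|v\|,\qquad R_n(\phi)=\langle v,\Xi\rangle+o_P(1)\|v\| .$$

Let $\hat L$ be the range of $\Psi\Lambda B(\beta_n)$, and write $\Pi_L$ for the orthogonal projection onto a subspace $L$. Since $\|\Xi\|=O_P(1)$, (4) gives $\dim L_n=\dim\hat L$ w.h.p. and

$$X^2_{\rm GHL}=\|\Pi_{\hat L}\Xi\|^2+o_P(1).$$

*Step 3: replacing $\beta_n$ by $\beta^*$.* Each minor of $B(\beta)$ is analytic on $\mathcal B$. If it is not identically zero, its value at $\beta_0+h/\sqrt n$ is $n^{-q/2}\{A_0(h)+O(n^{-1/2})\}$, for some $q$ and some nonzero polynomial $A_0$. Since $A_0(h^*)\neq0$ almost surely, the ratio of its values at $\beta_n$ and $\beta^*$ tends to one in probability.

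Multiplication by $\Lambda$ multiplies both values by the same factor. So, w.h.p., $\Lambda B(\beta_n)$ and $\Lambda B(\beta^*)$ have the same nonzero minors, and the ratios tend to one however small the $\lambda_g$ are. In particular, they have the same rank, and one set of columns is a basis for both column spaces.

The vectors of maximal minors of these two bases make an angle $o_P(1)$. By the Cauchy–Binet formula, the cosine of that angle is the product of the cosines of the principal angles between the column spaces. All the principal angles are therefore $o_P(1)$. Applying $\Psi$ gives $\|\Pi_{\hat L}-\Pi_{L^*}\|=o_P(1)$.

*Step 4: removing $K$.* Taking $c=0$ in Lemma 1 shows that the unit vectors of $K$ are uniformly within $o_P(1)$ of $L^*$. Hence $K'=\Pi_{L^*}K$ has dimension $d$ w.h.p., and $\|\Pi_{K'}-\Pi_K\|=o_P(1)$. The space $L^*$ is the orthogonal sum of $K'$ and $L^*\cap K^\perp$. Since $\Xi\perp K$, both claims follow. ∎

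### S.3 Proof of Theorem 1

By Lemma 3, every $N_g$ tends to infinity. So $\Lambda$ is invertible w.h.p., and $\nu_n+d$ equals the rank that $B(\beta)$ has for almost every $\beta\in\mathcal B$.

By the last part of Lemma 1, for almost every $\beta$ the kernel of $B(\beta)$ consists of those $a$ with

$$c_1=\dots=c_G,\qquad c_1+t(\beta^\top X)\gamma^\top X=0\ \text{ almost surely}.$$

The kernel has dimension one if the constant $1$ lies in the span of the coordinates of $t(\beta^\top X)X$, and dimension zero otherwise. Membership of that span is equivalent to the vanishing of a Gram determinant, which is analytic in $\beta$. It therefore holds either on all of $\mathcal B$ or only on a null set. This proves $P(\nu_n=\nu)\to1$.

Given $\mathcal A$, each $T_g$ is a standardized sum of $N_g$ independent terms, with variances bounded below and third absolute moments bounded above. The conditional law of $\Xi$ therefore converges weakly, in probability, to the standard normal law on $(\mathcal E\cap K^\perp)\oplus\mathbb R^{G-1}$. The map $v\mapsto\|\Pi v\|$ is 1-Lipschitz, and $\Pi$ is $\mathcal A$-measurable with rank $\nu$ w.h.p. The Proposition now gives $X^2_{\rm GHL}\xrightarrow{d}\chi^2_\nu$.

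It remains to verify Table 1. For canonical links $t$ is constant, so $\nu=G-1$ exactly when there is an intercept. For the square root link $t(u)=2/u$, and $\gamma=\beta/2$ works.

For the other links, $\rho=1/t$ is analytic on $\mathbb R$. Suppose that $\nu=G-1$. Taking $\beta=\omega\beta_0$ shows that $\rho(\omega\eta)$ is a linear combination of the covariates for every $\omega$ near one. So for distinct $\omega_0,\dots,\omega_d$ near one, there is a nontrivial relation $\sum_ja_j\rho(\omega_ju)=0$ on the support of $\eta$. That support has an accumulation point, so the relation holds on $\mathbb R$.

If $\rho_k$ denotes the $k$th Taylor coefficient of $\rho$ at zero, then $\rho_k\sum_ja_j\omega_j^k=0$ for every $k$. The sum is nonzero for large $k$, so $\rho$ is a polynomial. This is false in each remaining case:

- For the three log-link models, $\rho$ grows exponentially.
- For the probit and cloglog links, $\rho$ is bounded and nonconstant.
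- For the cauchit link, $\rho(u)\sim|u|$ as $u\to\pm\infty$.

Hence $\nu=G$ for these models. ∎

### S.4 Proof of Theorem 2

**Part (a).** If $D_g^*(i)\ne0$, then $|\eta_i-k_g|\le C\|h^*\|/\sqrt n$. So if $P(|\eta-k_g|\le u)=o(u^2)$, then $N_g=0$ w.h.p.

Suppose instead that $(x,g)$ and $(x,g+1)$ both lie in $\mathcal Z$. By Lemma 1,

$$|c_g-c_{g+1}|=|f_{a,\beta^*}(x,g)-f_{a,\beta^*}(x,g+1)|\le O_P(1)\max_l|f_{a,\beta^*}(z_l)| .$$

Thus the unit vectors of $L^*$ have coordinate $O_P(\lambda_g)=o_P(1)$ in the direction of $T_g$.

In either case, replacing $T_g$ by an independent standard normal variable changes $\|\Pi\Xi\|^2$ by $o_P(1)$. After all the replacements, its law given $\mathcal A$ is exactly $\chi^2_{\operatorname{rank}\Pi}$. This proves the formula for the rejection probability.

For the last assertion, the supports of $X$ within $\{\eta\le k_g\}$ and $\{\eta>k_g\}$ are nonempty closed sets whose union is the support of $X$. If the latter is connected, they share a point $x$. Then $\beta_0^\top x=k_g$, so $x$ belongs to the supports within cells $g$ and $g+1$.

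**Part (b).** We have $\nu_n\le\bar G$, because for a canonical link with an intercept the group indicators sum to an element of $K_n$.

Condition on $\mathcal A$, with $\operatorname{rank}\Pi=\nu\ge1$. In an orthonormal basis extending the coordinates $T_g$, the coordinates $\Xi_j$ are independent and centred. They have variance one whenever $\Pi_{jj}\ne0$. Hence $\mathrm E\|\Pi\Xi\|^2=\nu$, and Markov's inequality gives $P(\|\Pi\Xi\|^2>x)\le\nu/x$.

For the second bound we use Corollary 1.2 of Fu et al. (2026): a finite sum $S$ of independent nonnegative variables, each with mean at most one, satisfies $P(S<\mathrm ES+1)\ge e^{-1}$. Apply this to $S=\sum_j\Pi_{jj}\Xi_j^2$, which has mean $\nu$. The remainder $\sum_{j\ne l}\Pi_{jl}\Xi_j\Xi_l$ has mean zero and variance $2\sum_{j\ne l}\Pi_{jl}^2\le2\nu$. By Chebyshev's inequality,

$$P(\|\Pi\Xi\|^2>x)\le1-e^{-1}+\frac{2\nu}{(x-\nu-1)_+^2}.$$

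In both bounds take $x=\chi^2_{\nu,\alpha}-\delta$, apply the Proposition, and let $\delta\downarrow0$.

Finally, the central limit theorem gives $\inf_\nu P(\chi^2_\nu>\nu+1+z\sqrt{2\nu})>0$ for every $z>0$. When $\alpha$ is below this infimum, $\Delta(\alpha)\le z^{-2}$. Hence $\Delta(\alpha)\to0$.

**Part (c).** Use Example 3 with $\tau<1/\chi^2_{G-1,\alpha}$. Conditions (M1), (M2) and (F) are immediate. Condition (M3) follows by conditioning on $(J,V)$, since the coefficient of $W$ is nonzero.

The population cells are $\{J=g\}$, whose indicators are covariates. So $\mathcal F_\beta=K$ for every $\beta$, and the map $a\mapsto(f_{a,\beta},(c_g-c_{g+1})_{g<G})$ is onto $K\times\mathbb R^{G-1}$. Thus $\Pi$ projects onto the coordinates $T_g$ with $N_g>0$, and

$$X^2_{\rm GHL}=\sum_{g<G}T_g^2+o_P(1),\qquad \nu_n\le G-1. \tag{6}$$

*First let $n\to\infty$ with $M$ fixed.* Condition on $h^*=h$. Let $x_g^+(V)$ and $x_g^-(V)$ be the covariate vectors with $W=g$ and with $J=g+1$ and $J=g$, respectively. An observation with $J=g+1$ has $D_g^*=1$ when

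$$U\le\{1+o(1)\}\,M\,\{h^\top x_g^+(V)\}_-/\sqrt n .$$

A symmetric statement holds for $J=g$ and $D_g^*=-1$. Both $P(U\le u)$ and $P(1-U\le u)$ equal $3\kappa u^2+O(u^3)$, and $3\kappa M^2/G=\tau/M$.

It follows that the numbers of observations with $D_g^*=\pm1$ converge jointly to independent Poisson variables $N_g^\pm$, with means

$$\mu_g^+=\frac\tau M\,\mathrm E_V\{h^\top x_g^+(V)\}_-^2,\qquad \mu_g^-=\frac\tau M\,\mathrm E_V\{h^\top x_g^-(V)\}_+^2 .$$

The linear predictors of these observations tend to $k_g$. Let $O_g^\pm$ be sums of $N_g^\pm$ independent responses with mean $m(k_g)$. Then the $T_g$ converge jointly in law to

$$T_g^{(M)}=\frac{O_g^+-O_g^--(N_g^+-N_g^-)m(k_g)}{\{(N_g^++N_g^-)\sigma^2(k_g)\}^{1/2}},$$

where $0/0=0$ and $h\sim N(0,I_1^{-1})$.

*Now let $M\to\infty$.* In both models, $m(\eta)$ and $\sigma^2(\eta)$ equal $\{1+o(1)\}/M$ uniformly. The matrix $I_1$ is block diagonal, because $V$ is centred and independent of $(J,W)$.

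The block belonging to $V$ is $\{1+o(1)\}M^{-2}$ times the identity. The corresponding coordinates $h_1,\dots,h_M$ of $h$ are thus i.i.d. normal with variance $\{1+o(1)\}M^2$. The other block has smallest eigenvalue at least $C_G/M$ for some $C_G>0$, since $\operatorname{Var}U\ge1/28$. It therefore contributes only $O_P(\sqrt M)$ to $h^\top x_g^\pm(V)$. By the law of large numbers,

$$\frac{\mu_g^\pm}M=\frac{\tau}{M^2}\cdot\frac1{2M}\sum_{j=1}^Mh_j^2+o_P(1)\xrightarrow{p}\frac\tau2 .$$

Hence $N_g^\pm/M\xrightarrow{p}\tau/2$, and the $O_g^\pm$ converge jointly to independent Poisson$(\tau/2)$ variables $P_g^\pm$. Consequently the $T_g^{(M)}$ converge jointly to $(P_g^+-P_g^-)/\sqrt\tau$.

If $P_g^+\neq P_g^-$ for some $g$, the limiting sum of squares is at least $1/\tau>\chi^2_{G-1,\alpha}$. Also, $P(P_g^+=P_g^-)=s(\tau)$. By (6), the monotonicity of $\chi^2_{\nu,\alpha}$ in $\nu$, and the portmanteau theorem,

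$$\liminf_{M\to\infty}\ \liminf_{n\to\infty}P(\text{reject})\ge1-s(\tau)^{G-1}.$$

Letting $\tau\uparrow1/\chi^2_{G-1,\alpha}$ proves the lower bound.

To obtain (2) and (3), note that $-\log s(\tau)=\tau+O(\tau^2)$. We have $\chi^2_{\nu,\alpha}\sim2\log(1/\alpha)$ as $\alpha\to0$ with $\nu$ fixed, and $\chi^2_{\nu,\alpha}\sim\nu$ as $\nu\to\infty$ with $\alpha$ fixed. Combine these facts with part (b). The numerical bounds use $\chi^2_{9,0.05}=16.919$. ∎

### S.5 Proof of Theorem 3

Let $W$ be uniform on $(0,G)$, $X=(1(W\le1),1(W>1),W)^\top$, $\eta=W$, and $k_g=g$. Keep $k_{n,g}=g$ for $2\le g<G$. Order the observations with $W>1$ by increasing $W$, and put

$$j_l=2^l\lceil n^{0.6}\rceil,\qquad 0\le l\le0.1\log_2n .$$

The candidates for $k_{n,1}$ are the fitted linear predictors of the observations in positions $j_l$. Choose the candidate that maximizes $X^2_{\rm GHL}$.

All the candidates are $1+O_P(n^{-0.3})$, so $k_{n,1}$ is consistent. W.h.p., the fitted slope is positive and every candidate exceeds one by at least a constant times $n^{-0.4}$. With candidate $l$, the first group then consists of the observations with $W\le1$ and the next $j_l$ observations. Since $1(W\le1)$ is a covariate, the indicator of these $j_l$ observations lies in $L_n$.

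Let $\Gamma_l$ be the sum of their errors $\epsilon_i$. By (4) and $\sigma^2\le1/4$,

$$\sqrt{X^2_{\rm GHL}}\ge2\max_l\frac{|\Gamma_l|}{\sqrt{j_l}}-O_P\big(\max_l\sqrt{j_l/n}\big).$$

The last term is $o_P(1)$. Given the covariates, the increments $\Gamma_l-\Gamma_{l-1}$ are independent. Fix $z>0$. By the Berry–Esseen theorem, for large $n$ each increment exceeds $2z\sqrt{j_l}$ with probability bounded away from zero. The number of increments tends to infinity, so w.h.p. at least one does. Then $\max_l|\Gamma_l|/\sqrt{j_l}\ge z$. Since $z$ is arbitrary, the theorem follows. ∎

### S.6 Proofs of the Lemmas

**Proof of Lemma 1.** The space $\mathcal F_\beta$ is spanned by the $G+d$ functions $f_{a,\beta}$ for which $a$ is a coordinate vector. Let $r=\max_{\beta\in\mathcal B}\dim\mathcal F_\beta$, and select $r$ of these functions that are independent for some $\beta$.

For each $r$-tuple of points in $\mathcal Z$, the determinant of the selected functions evaluated at those points is analytic in $\beta$. At least one such determinant is not identically zero. Let $q$ be the least order of vanishing at $\beta_0$ over all tuples, attained at $(z_1,\dots,z_r)$. Write $\mathcal D(\beta)$ for that determinant, and $\mathcal D_l(z;\beta)$ for the determinant with $z_l$ replaced by $z$.

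Whenever $\mathcal D(\beta)\ne0$, the selected functions form a basis of $\mathcal F_\beta$. Cramer's rule then gives

$$f=\sum_lf(z_l)\,\mathcal D_l(\cdot\,;\beta)/\mathcal D(\beta),\qquad f\in\mathcal F_\beta .$$

This proves the last assertion, since $\mathcal D\neq0$ almost everywhere.

By the minimality of $q$, each $\mathcal D_l(z;\cdot)$ vanishes to order at least $q$ at $\beta_0$. Its derivatives in $\beta$ are jointly continuous in $(z,\beta)$. So, uniformly in $z\in\mathcal Z$ and bounded $h$,

$$n^{q/2}\mathcal D_l(z;\beta_0+h/\sqrt n)=A_l(z;h)+n^{-1/2}A_l'(z;h)+O(n^{-1}),$$

$$n^{q/2}\mathcal D(\beta_0+h/\sqrt n)=A(h)+O(n^{-1/2}).$$

Here $A$ is a nonzero polynomial, and $A_l$ and $A_l'$ are polynomials in $h$ with coefficients in $C(\mathcal Z)$. Let $\mathcal E$ be spanned by $K$ and those coefficients. Take $\psi_l^h=A_l(\cdot\,;h)/A(h)$ and $\psi_{n,l}^h=\mathcal D_l/\mathcal D$. Dividing the two expansions gives the result. ∎

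**Proof of Lemma 2.** Define $\zeta_n\in\mathcal E$ by $\langle f,\zeta_n\rangle=n^{-1/2}\sum_if(Z_i)\epsilon_i$ for $f\in\mathcal E$. Taylor expansion of the likelihood equations and of $m$, with $m'=\sigma^2t$, gives

$$f_{(0,\hat h),\beta_0}=\Pi_K\zeta_n+O_P(n^{-1/2}),\qquad R_n(f)=\langle f,\zeta_n-\Pi_K\zeta_n\rangle+O_P(n^{-1/2}). \tag{7}$$

The terms of $\zeta_n$ with $i\in\mathcal N$ have total second moment $O(n^{-1/3})$, so their sum is $O_P(n^{-1/6})$. Given $\mathcal G$, the remaining terms are independent and centred. Their third absolute moments sum to $O(n^{-1/2})$. Their sum has conditional covariance $C_n=I+O_P(n^{-1/3})$.

We use Yurinskii's coupling (Pollard, 2002, Chapter 10). Consider a sum of independent centred vectors in $\mathbb R^p$ whose third absolute moments add to $\mu_3$. For each $\delta>0$, it can be coupled with a centred normal vector of the same covariance so that their distance exceeds $3\delta$ with probability at most $Cu(1+|\log u|/p)$, where $u=p\mu_3\delta^{-3}$.

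Apply this conditionally on $\mathcal G$ with $\delta=n^{-1/7}$, and multiply the normal vector by $C_n^{-1/2}$. We obtain a standard normal $\zeta\in\mathcal E$, independent of $\mathcal G$, with $\zeta_n=\zeta+O_P(n^{-1/7})$. Define $h^*$ by $f_{(0,h^*),\beta_0}=\Pi_K\zeta$, and put $\xi=\zeta-\Pi_K\zeta$. The lemma follows from (7). ∎

**Proof of Lemma 3.** Put $\delta=n^{-1/8}$. By Lemma 2, $\|\hat h-h^*\|\le\delta$ w.h.p. Also, $\max_i|\hat\eta_i-\eta_i|=O_P(n^{-1/2})$, and $F$ is Lipschitz.

*Fixed endpoints.* If $D_g(i)\ne0$, then $\eta_i$ is within $O_P(n^{-1/2})$ of $k_g$. So $D_g$ is supported on $\mathcal N_g$ w.h.p. For $i\in\mathcal N_g$, define the convex set

$$\mathcal C_i=\{h:1(\eta_i+h^\top X_i/\sqrt n\le k_g)=1(\eta_i\le k_g)\}.$$

Then $D^*_g(i)\neq0$ exactly when $h^*\notin\mathcal C_i$.

Let $\mathcal O$ be the closed ball of radius $\delta$ about $h^*$. Let $\mathcal U_g$ consist of those $i$ for which $\mathcal O$ meets both $\mathcal C_i$ and its complement. Then $D_g=D_g^*$ outside $\mathcal U_g$ w.h.p. Let $N'$ count the $i$ with $\mathcal O\not\subset\mathcal C_i$, so that $|\mathcal U_g|\le N'\le N_g+|\mathcal U_g|$.

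Condition on the covariates and fix an integer $j\ge1$. Retain each $i\in\mathcal N_g$ with probability $2^{-j}$, independently of each other and of $h^*$. Let $\mathcal C$ be the intersection of the retained sets $\mathcal C_i$.

Suppose that exactly one of the $N'$ counted indices is retained, and that it lies in $\mathcal U_g$. Then $\mathcal O$ meets both $\mathcal C$ and its complement, so $h^*$ is within $\delta$ of $\partial\mathcal C$. Given $h^*$ with $2^{j-1}\le N'<2^j$, this event has probability

$$|\mathcal U_g|\,2^{-j}(1-2^{-j})^{N'-1}\ge\frac{|\mathcal U_g|}{2eN'} .$$

On the other hand, $\mathcal C$ is convex and independent of $h^*$. A fixed nondegenerate normal law gives mass at most $C\delta$ to the $\delta$-neighbourhood of the boundary of any convex set (Bhattacharya and Rao, 1976, Section 3). Summing over $1\le j\le1+\log_2n$ yields

$$\mathrm E\{1(N'>0)\,|\mathcal U_g|/N'\}\le C\delta\log n\to0 .$$

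Together with $N'\le N_g+|\mathcal U_g|$, this gives $|\mathcal U_g|\le\delta_nN_g$ w.h.p. for some $\delta_n\to0$.

*Quantile endpoints.* Put $F_w(k)=\mathrm E\{w(\eta)1(\eta\le k)\}$, which is Lipschitz. Bracket $1(\hat\eta_i\le k)$ between the indicators $1(\eta_i\le k\pm\max_j|\hat\eta_j-\eta_j|)$. Donsker's theorem then gives, uniformly in $k$,

$$n^{-1}\sum_iw(\hat\eta_i)1(\hat\eta_i\le k)=F_w(k)+O_P(n^{-1/2}).$$

By (Q), and because $w$ is bounded below, $F(k_{n,g})-F(k_g)=O_P(n^{-1/2})$. So $D_g$ is again supported on $\mathcal N_g$ w.h.p.

We next show that there are many crossings. Put $v_g(u)=p_g-1(u\le k_g)$. Condition (Q) and a Taylor expansion of $w$ give

$$n^{-1/2}\sum_iw(\hat\eta_i)D_g(i)=n^{-1/2}\sum_iw(\eta_i)v_g(\eta_i)+\mathrm E\{w'(\eta)v_g(\eta)X\}^\top\hat h+o_P(1).$$

The first term on the right is centred, has positive variance, and depends only on the covariates. The leading term of $\hat h$ is centred given the covariates, so the two are uncorrelated. The right side therefore has a nondegenerate normal limit. Since $w$ is bounded,

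$$\sqrt n\Big/\sum_i|D_g(i)|=O_P(1). \tag{8}$$

It remains to compare the two groupings. W.h.p., $\max_i|\hat\eta_i-\eta_i^*|\le Cn^{-5/8}$. Given $h^*$, the $\eta_i^*$ are i.i.d. and bounded, with bounded density by (M3). Bernstein's inequality and a union bound over a grid show that, w.h.p., every interval of length $2Cn^{-5/8}$ contains $O(n^{3/8})$ of them.

Hence the indicators $1(\hat\eta_i\le k_{n,g})$ and $1(\eta_i^*\le k_{n,g})$ differ for $O_P(n^{3/8})$ indices. Also, $\sum_i|w(\hat\eta_i)-w(\eta_i^*)|=O_P(n^{3/8})$. The $\eta_i^*$ are almost surely distinct, so $\Omega(k_g^*)=p_g\Omega(\infty)+O(1)$. Condition (Q) now gives

$$\Omega(k_{n,g})-\Omega(k_g^*)=o_P(\sqrt n).$$

Thus only $o_P(\sqrt n)$ of the $\eta_i^*$ lie between $k_{n,g}$ and $k_g^*$.

If $1(\hat\eta_i\le k_{n,g})\ne1(\eta_i^*\le k_g^*)$, then $\eta_i^*$ lies between these two endpoints or within $Cn^{-5/8}$ of $k_{n,g}$. So there is a deterministic $r_n=o(\sqrt n)$ such that, w.h.p., every such $\eta_i^*$ is within $r_n$ ranks of $k_g^*$. Let $\mathcal U_g$ be the set of all $i\in\mathcal N_g$ within that many ranks.

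This set is $\mathcal A$-measurable, and $|\mathcal U_g|\le2r_n+1$. Since $N_g\ge\sum_i|D_g(i)|-|\mathcal U_g|$ w.h.p., (8) gives both $N_g\xrightarrow{p}\infty$ and $|\mathcal U_g|/N_g\xrightarrow{p}0$. ∎
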